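\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\rr}{\mathsf{r}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}

\title{The Transient Cost of Privacy Preservation\\ in Static Average Consensus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how far a private average consensus algorithm must depart from the transient response of the Laplacian algorithm, run with a stepsize of at most half the inverse maximum degree. Distortion is the mean square departure per agent, summed over time and maximized over all real reference values. Privacy loss is measured by R\'enyi divergence when value is moved between two agents. Against an observer of all agreement states, on every strongly connected and weight-balanced digraph, the least product of distortion and pair-averaged loss equals $(\tr Q^{1/2}/N)^2$ up to absolute constants, where $Q$ is the Gramian of the disagreement dynamics. The lower bound covers arbitrary algorithms, and a two-state algorithm with independent local noises matches it. Against a single passive malicious agent, on $2$-connected undirected graphs with averaging weights bounded below, the same algorithm achieves a product $O(\log^2N)$ for every pair of other agents. On a ring, no algorithm with independent local randomness improves this order, while the usual pairwise Gaussian masks need order $N$. On tori of fixed dimension two or more the product is bounded.
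\end{abstract}

\section{Introduction}
This paper studies what privacy costs in the in-network average consensus problem. Agents $\VV=\{1,\dots,N\}$, $N\ge2$, hold reference values $\rr^i\in\real$ and communicate over a strongly connected and weight-balanced digraph $\GG$ with Laplacian $L$. Without privacy concerns, they obtain $\rr^{\rm avg}=\frac1N\sum_i\rr^i$ from the algorithm~\cite{OM}
\begin{equation}\label{eq:lap}
x(k+1)=Wx(k),\qquad x(0)=\rr,\qquad W=I-\Delta L .
\end{equation}
Throughout, the stepsize $\Delta>0$ is small enough that $W_{ii}\ge1/2$ for all $i$.

Esteki and Kia~\cite{EK} point out that privacy mechanisms disturb the transient of~\eqref{eq:lap}, and that the disturbance costs energy when the agreement states drive physical systems. They therefore look for a private algorithm that converges exactly, behaves like~\eqref{eq:lap}, and needs no prior coordination. They show that the dynamic consensus algorithm of~\cite{KCM} keeps a reference value unidentifiable under a neighborhood condition. Their indistinguishable executions, however, compensate a large change of the reference values by a proportionally large change of an initial state. This leaves open how much of the transient must be given up for a given level of privacy. To pose the question we measure both quantities.

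\begin{definition}[Transient distortion]\label{def:D}
The distortion of an algorithm with agreement states $x(k)\in\real^N$ is
\[
D=\sup_{\rr\in\real^N}\frac1N\sum_{k\ge0}\E_\rr\|x(k)-W^k\rr\|^2 .
\]
\end{definition}

Finite distortion implies $x^i(k)\to\rr^{\rm avg}$ almost surely. The sum of the reference values is then disclosed, so only changes that preserve the sum can be concealed. These are generated by the \emph{transfers} $\delta_{ij}=e_i-e_j$, where $e_i$ is the $i$th unit vector.

\begin{definition}[Privacy loss]\label{def:rho}
Let $\PP_\rr$ be the law of everything an adversary sees over the infinite horizon. The privacy loss of a pair $i\ne j$ is
\[
\rho_{ij}=\sup_{\rr\in\real^N,\ t\neq0}\ t^{-2}\log\big(1+\chi^2(\PP_{\rr+t\delta_{ij}}\,\|\,\PP_\rr)\big).
\]
We write $\bar\rho$ for its mean over all pairs.
\end{definition}

The logarithm is the R\'enyi divergence of order two~\cite{Mir}. Sum-preserving adjacency is also used in~\cite{GGCV,RWYS}. We mainly consider two adversaries. The \emph{observer} sees $x(k)$ for all $k$, as happens when the states are positions or power outputs. The \emph{malicious agent}, as in~\cite{EK}, follows the algorithm and sees its own data and the messages it receives. Rescaling an algorithm multiplies $D$ and divides every $\rho_{ij}$ by the same factor, so the trade-off is described by their product.

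A common route to exact private consensus is to start~\eqref{eq:lap} from values masked by noise exchanged between neighbors~\cite{GGCV,SBR,FMPH}. This retains the asymptotic rate, and~\cite{FMPH} bounds the effect of the masks on the convergence time. Other methods insert noise and withdraw it gradually~\cite{MM,HKLRG,SBMR}, or keep part of each state hidden~\cite{Wang}. These works analyze particular families of mechanisms. In decentralized learning,~\cite{BCF} optimizes the temporal correlation of each agent's noise by matrix factorization. For a centralized curator, the link between privacy and observability is studied in~\cite{KC,WMTS}, and the error of Gaussian matrix mechanisms obeys the singular value bound of Li and Miklau~\cite{LM}. The noise that meets such bounds is in general correlated across the whole network, and agents that start from independent randomness cannot produce it at time zero. To our knowledge, the least distortion of a distributed private consensus algorithm has not been determined before.

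In this paper we show that decentralization costs only a constant factor. Let
\begin{equation}\label{eq:Q}
\Pi=I-\tfrac1N\one\one^\top,\qquad M_k=(W^k\Pi)^\top W^k\Pi,\qquad Q=\sum_{k\ge0}M_k,\qquad \kappa=\frac1N\tr Q^{1/2}.
\end{equation}
Against the observer, the least value of $D\bar\rho$ lies between $2\kappa^2$ and an absolute constant times $\kappa^2$, on every strongly connected and weight-balanced digraph (Theorem~\ref{thm:main}). The upper bound comes from a two-state algorithm whose noise decays by a power law before it decays exponentially. It has no preliminary phase, although the agents must share two public parameters. On undirected graphs the same algorithm also resists passive coalitions and wiretaps, and it protects every pair that any algorithm of finite distortion can protect (Theorem~\ref{thm:coal}). Against one malicious agent, the optimal worst-pair product on the worst $2$-connected undirected graph with weights bounded below is $\Theta(\log^2N)$ (Theorems~\ref{thm:ring} and~\ref{thm:minimax}). The lower bound there allows nonlinear rules and unlimited messages, and the malicious agent sees only its own links.

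In Section~\ref{sec:ex} we compare with pairwise Gaussian masks, whose product is at least of order $N$ on a ring and $\log N$ on a two-dimensional torus. Our algorithm reduces these orders to $\log^2N$ and $1$. Below, $c$ and $C$ denote positive absolute constants, which may change from line to line. A subscript indicates dependence on a parameter.

\section{Problem Setting}
The matrix $W$ is doubly stochastic. For $a\ne b$, $W_{ab}>0$ means that there is a link on which $b$ sends to $a$. Sums over links run over these ordered pairs, and $w>0$ is a lower bound on their weights $W_{ab}$. The graph is undirected if $W=W^\top$. We put $\Lambda=I-(W+W^\top)/2$, so that $u^\top\Lambda u=\frac12\sum_{a\ne b}W_{ab}(u_a-u_b)^2$.

In a \emph{distributed algorithm} the agents have independent random seeds whose laws do not depend on $\rr$. In each round $k=1,2,\dots$, an agent sends a message on each outgoing link, receives the messages of that round, and reports $x^i(k)$. It reports $x^i(0)$ before the first round. Messages and states are arbitrary measurable functions of the agent's reference value, its seed and the messages it has received. Seeds and messages take values in standard Borel spaces. The rules may depend on the whole graph and are known to the adversary.

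We propose the following algorithm, with parameters $\sigma>0$ and $T\ge\max\{\tau,2\}$, where $\tau=\|Q\|$. Agent $a$ starts from
\[
x^a(0)=\rr^a+\xi^a(0),\qquad v^a(0)=-\xi^a(0).
\]
In round $k$, agent $b$ sends $x^b(k-1)$ and $y^{ab}(k)$ on its link to $a$, and the agents compute
\begin{subequations}\label{eq:alg}
\begin{align}
y^{ab}(k)&=v^b(k-1)+\zeta^{ab}(k),\\
z^a(k)&=v^a(k-1)+\sum\nolimits_{b\ne a}\big(W_{ab}\,y^{ab}(k)-W_{ba}\,y^{ba}(k)\big),\\
x^a(k)&=\sum\nolimits_bW_{ab}\,x^b(k-1)+\gamma_kz^a(k)+\xi^a(k),\\
v^a(k)&=(1-\gamma_k)z^a(k)-\xi^a(k).
\end{align}
\end{subequations}
The noises are independent centered Gaussians. Agent $a$ draws $\xi^a(k)$, and the sender $b$ draws $\zeta^{ab}(k)$. With $\theta=\sqrt{1-1/T}$ and $\phi_k=\theta^{2k}(1+k/T)^3$, the gain and the variances are
\begin{equation}\label{eq:sched}
\gamma_k=1-\frac{\theta k}{k+1},\qquad \Var\xi^a(k)=\frac{\sigma^2\phi_k}{(k+1)^{3/2}},\qquad \Var\zeta^{ab}(k)=\frac{\sigma^2\phi_k}{W_{ab}(k+1)^{1/2}} .
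\end{equation}
The state $v$ records what is still owed to $x$. It diffuses over the network and is repaid at a rate of about $1/k$, under the cover of fresh noise. The link noises $\zeta$ are needed only against adversaries that read messages. The gain is decreasing, $\gamma_0=1$, and, since $1/4\le\theta^{2T}\le1/e$,
\begin{equation}\label{eq:facts}
\gamma_k\le\frac{1+k/T}{k+1},\qquad \phi_k(1+k/T)^2\le Ce^{-k/(2T)},\qquad \phi_k\ge\tfrac14\ \text{ for }k\le T .
\end{equation}

Our analysis uses two weighted versions of the Gramian,
\[
P=\sum_{k\ge0}\frac{M_k}{\sqrt{k+1}},\qquad \kappa_*=\sum_{k\ge0}\frac{\max_a(M_k)_{aa}}{\sqrt{k+1}} .
\]
Note that $\kappa,\kappa_*\ge1/2$, $\tr P\le N\kappa_*$ and $\delta_{ij}^\top P\delta_{ij}\le4\kappa_*$. Part (d) of the next lemma is a standard Nash-type estimate; compare~\cite{BPS}.

\begin{lemma}[Properties of the Gramian]\label{lem:gram}
The following hold.
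\begin{enumerate}
\item[(a)] $I-W^\top W\succeq\Lambda$ and $I-WW^\top\succeq\Lambda$.
\item[(b)] $\sum_{k\ge n}M_k\preceq\theta^{2n}Q$ for every integer $n\ge0$.
\item[(c)] $\tr P\le2N\kappa$.
\item[(d)] $\tau\le N^2/w$ and $\kappa_*\le C_w\log N$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The matrix $Z=2W-I$ is doubly stochastic, so $\|Z\|\le1$. We have $I-W^\top W=\Lambda+(I-Z^\top Z)/4$, and likewise for $WW^\top$.

(b) Since $Q\preceq T\Pi$, we have $W^\top QW=Q-\Pi\preceq\theta^2Q$. Iterating gives the claim.

(c) Let $u$ be a unit eigenvector of $Q$ with eigenvalue $q$. The numbers $m_k=u^\top M_ku$ lie in $[0,1]$ and sum to $q$. Hence
\[
u^\top Pu\le\int_0^\infty m_{\lfloor s\rfloor}s^{-1/2}ds\le\int_0^qs^{-1/2}ds=2\sqrt q .
\]
Now sum over an orthonormal eigenbasis.

(d) Let $u\perp\one$ and $s=\max_au_a-\min_au_a$. Then $\|u\|^2\le Ns^2/4$. Cauchy--Schwarz along a simple path between the extreme entries gives $u^\top\Lambda u\ge ws^2/(2N)$. By (a), $\|Wu\|^2\le(1-2w/N^2)\|u\|^2$, which bounds $\tau$.

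Next take the probability vector $u=W^ke_a$, and suppose that $m_k=(M_k)_{aa}=\|u\|^2-1/N$ is positive. The largest entry of $u$ is at least $1/N+m_k$. Follow a simple path from it towards a smallest entry, and stop at the first entry that is at most $1/N+m_k/2$. This takes at most $2/m_k$ edges, so $u^\top\Lambda u\ge wm_k^3/16$. By (a), $m_{k+1}\le m_k-wm_k^3/16$, and therefore $m_k\le(1+wk/8)^{-1/2}$. Using this bound for the first half of the steps and the contraction for the rest gives $m_k\le C_w(k+1)^{-1/2}e^{-wk/N^2}$. Summing bounds $\kappa_*$.
\end{proof}

\section{Privacy Preservation Analysis}
In this section we first treat the observer and then turn to adversaries inside the network. Let $\ell^2$ be the space of square-summable sequences in $\real^N$, and define $\OO:\real^N\to\ell^2$ by $\OO u=(W^k\Pi u)_{k\ge0}$. Then $\OO^*\OO=Q$. Write $\varepsilon(k)=x(k)-W^k\rr$. If $D<\infty$ and $g\in\ell^2$ has $g(k)\perp\one$ for all $k$, the statistic $\langle g,x\rangle=\langle g,\OO\rr\rangle+\langle g,\varepsilon\rangle$ is well defined.

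By Cauchy--Schwarz, every square-integrable function $F$ of the adversary's view satisfies the Chapman--Robbins inequality~\cite{CR}
\begin{equation}\label{eq:CR}
|\E_{\rr+t\delta}F-\E_\rr F|^2\le(e^{\rho t^2}-1)\Var_\rr F\qquad\text{for all }\rr\text{ and }t,
\end{equation}
with $\delta=\delta_{ij}$ and any finite $\rho\ge\rho_{ij}$. Both of our lower bounds apply it to many statistics at once. Bias is removed by averaging over the inputs, as in~\cite{BDKT}.

\begin{lemma}[A lower bound from linear statistics]\label{lem:test}
Let $D<\infty$. Let $g_1,\dots,g_n\in\ell^2$ satisfy $g_\alpha(k)\perp\one$ and $\sum_\alpha\langle g_\alpha,y\rangle^2\le\beta\|y\|^2$ for all $y\in\ell^2$. Suppose that each $F_\alpha=\langle g_\alpha,x\rangle$ satisfies~\eqref{eq:CR} with a vector $\delta_\alpha$ and a finite $\rho_\alpha$. Then
\[
\Big(\sum\nolimits_\alpha\langle g_\alpha,\OO\delta_\alpha\rangle\Big)^2\le\beta ND\sum\nolimits_\alpha\rho_\alpha .
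\]
\end{lemma}
\begin{proof}
We have $\sum_\alpha\Var_\rr F_\alpha\le\beta\,\E_\rr\|\varepsilon\|^2\le\beta ND$. The functions $b_\alpha(\rr)=\E_\rr\langle g_\alpha,\varepsilon\rangle$ are bounded and measurable. By~\eqref{eq:CR} and Cauchy--Schwarz,
\[
\Big|t\sum_\alpha\langle g_\alpha,\OO\delta_\alpha\rangle+\sum_\alpha\big(b_\alpha(\rr+t\delta_\alpha)-b_\alpha(\rr)\big)\Big|\le\Big(\beta ND\sum_\alpha(e^{\rho_\alpha t^2}-1)\Big)^{1/2}.
\]
Average the expression inside the absolute value over $\rr\in[-R,R]^N$. As $R\to\infty$ the average of the second sum tends to zero, because a cube and a fixed translate of it differ in a vanishing fraction of their volume. Divide by $t$ and let $t\downarrow0$.
\end{proof}

The first consequence is a version of the singular value bound~\cite{LM} that holds for nonlinear mechanisms; see~\cite{FS} for related arguments based on Fisher information.

\begin{lemma}[A limit for every mechanism]\label{lem:lower}
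However the states are generated, if $D$ and the observer's $\bar\rho$ are finite, then $D\bar\rho\ge\frac{2N}{N-1}\kappa^2$. Equality is attainable with a trusted third party.
\end{lemma}
\begin{proof}
Let $\Sigma$ be the pseudoinverse of $Q^{1/2}$ and put $U=\OO\Sigma$. Then $U^*U=\Pi$ and $U^*\OO=Q^{1/2}$. Take $g_{ij}=U\delta_{ij}$ for $i<j$. Since $\sum_{i<j}\delta_{ij}\delta_{ij}^\top=N\Pi$, we may take $\beta=N$, and $\sum_{i<j}\langle g_{ij},\OO\delta_{ij}\rangle=N^2\kappa$. Lemma~\ref{lem:test} gives $N^4\kappa^2\le N^2D\binom N2\bar\rho$.

For equality, start~\eqref{eq:lap} from $\rr$ plus a centered Gaussian vector of covariance $\Sigma$. Then $D=\kappa$ and $\rho_{ij}=\delta_{ij}^\top Q^{1/2}\delta_{ij}$.
\end{proof}

We now show that algorithm~\eqref{eq:alg} comes within a constant factor of this limit without a third party.

\begin{lemma}[Distortion of algorithm~\eqref{eq:alg}]\label{lem:dist}
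Algorithm~\eqref{eq:alg} satisfies $D\le C\sigma^2(\tr P+\sqrt T)/N$. Moreover, for every $\rr$, $\limsup_{k\to\infty}(\E\|x(k)-\rr^{\rm avg}\one\|^2)^{1/(2k)}\le\theta$.
\end{lemma}
\begin{proof}
Since $W$ is doubly stochastic, $z(k)=Wv(k-1)+\bar\zeta(k)$, where $\bar\zeta(k)=\sum_{a\ne b}W_{ab}\zeta^{ab}(k)(e_a-e_b)$. This vector has covariance $2\sigma^2\phi_k(k+1)^{-1/2}\Lambda$. The sum $x+v$ starts at $\rr$ and follows~\eqref{eq:lap} with the additive input $\bar\zeta$. Solving the recursion for $v$ and subtracting, we obtain
\begin{equation}\label{eq:err}
\varepsilon(k)=\sum_{m=0}^kc_{m,k}W^{k-m}\xi(m)+\sum_{m=1}^k(1-c_{m-1,k})W^{k-m}\bar\zeta(m),
\end{equation}
where $c_{m,k}=\prod_{l=m+1}^k(1-\gamma_l)=\theta^{k-m}\frac{m+1}{k+1}$. The terms of~\eqref{eq:err} are independent and centered. Put $n=k-m$ and $p_n=\tr M_n$, so that $\|W^n\|_F^2=1+p_n$.

By~\eqref{eq:facts}, the first sum contributes to $\sum_k\E\|\varepsilon(k)\|^2$ at most
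\[
C\sigma^2\sum_{m,n\ge0}\frac{e^{-m/(2T)}\sqrt{m+1}}{(m+n+1)^2}(1+p_n)
\le C\sigma^2\Big(\sum_{m\ge0}\frac{e^{-m/(2T)}}{\sqrt{m+1}}+\sum_{n\ge0}\frac{p_n}{\sqrt{n+1}}\Big)\le C\sigma^2(\sqrt T+\tr P).
\]
For the second sum, Lemma~\ref{lem:gram}(a) gives $\tr(W^n\Lambda(W^n)^\top)\le p_n-p_{n+1}$. As the gain is decreasing, $1-c_{m-1,m+n}\le\min\{1,(n+1)\gamma_m\}$. By~\eqref{eq:facts}, the contribution is at most
\[
C\sigma^2\sum_{n\ge0}(p_n-p_{n+1})\sum_{m\ge1}\frac{\min\{1,\frac{n+1}{m+1}\}^2}{\sqrt{m+1}}\le C\sigma^2\sum_{n\ge0}(p_n-p_{n+1})\sqrt{n+1}\le C\sigma^2\tr P ,
\]
where the last step is summation by parts.

Finally, $\|W^n\Pi\|^2\le\tau\theta^{2n}$ by Lemma~\ref{lem:gram}(b), and $\bar\zeta(m)\perp\one$. Hence~\eqref{eq:err} gives $\E\|x(k)-\rr^{\rm avg}\one\|^2=O(k^4\theta^{2k})$ as $k\to\infty$.
\end{proof}

To bound the privacy loss we compare two executions that look the same, as in~\cite{EK}, and account for the change of noise between them, as in~\cite{SBR}. We do this for a general adversary, which we call a \emph{coalition}. It sees the whole trajectory $x$, the reference values and seeds of a set of corrupted agents, and all messages on a fixed set of \emph{tapped} links. Every link into or out of a corrupted agent is tapped, and all agents follow the algorithm. The observer is the case in which both sets are empty.

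\begin{lemma}[Indistinguishable executions]\label{lem:shift}
Let $i,j$ be uncorrupted. Choose a number $\eta^{ab}(k)$ for every link and every $k\ge1$, equal to zero on tapped links. Define $h(0)=\delta_{ij}$ and
\begin{equation}\label{eq:h}
h_a(k)=h_a(k-1)+\sum\nolimits_{b\ne a}\big(W_{ab}\,\eta^{ab}(k)-W_{ba}\,\eta^{ba}(k)\big).
\end{equation}
Then algorithm~\eqref{eq:alg} satisfies
\begin{equation}\label{eq:cost}
\sigma^2\rho_{ij}\le\sum_{k\ge0}\frac{\gamma_k^2(k+1)^{3/2}}{\phi_k}\|h(k)\|^2+\sum_{k\ge1}\frac{\sqrt{k+1}}{\phi_k}\sum_{a\ne b}W_{ab}\big(\eta^{ab}(k)-h_b(k-1)\big)^2 .
\end{equation}
\end{lemma}
\begin{proof}
Add $t\delta_{ij}$ to $\rr$, add $-t\gamma_kh(k)$ to $\xi(k)$, and add $t(\eta^{ab}(k)-h_b(k-1))$ to $\zeta^{ab}(k)$. By induction, $y^{ab}(k)$ changes by $t\eta^{ab}(k)$, both $z(k)$ and $v(k)$ change by $th(k)$, and $x(k)$ does not change. Tapped messages do not change. By~\eqref{eq:h}, $h$ vanishes at corrupted agents, so their noises do not change either.

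Thus $\PP_\rr$ and $\PP_{\rr+t\delta_{ij}}$ are the images, under a single map, of a product Gaussian measure and a translate of it. The R\'enyi divergence of order two between these Gaussian measures is the sum of the squared shifts divided by the variances. The data processing inequality and~\eqref{eq:sched} give~\eqref{eq:cost}.
\end{proof}

These lemmas lead to our main statement.

\begin{theorem}[Optimal trade-off against the observer]\label{thm:main}
Let $\GG$ be strongly connected and weight-balanced, with $W_{ii}\ge1/2$ for all $i$. Against the observer, algorithm~\eqref{eq:alg} satisfies
\begin{equation}\label{eq:obs}
\rho_{ij}\le C\sigma^{-2}\,\delta_{ij}^\top P\delta_{ij}\qquad\text{for all }i\ne j .
\end{equation}
With $T=\max\{\tau,2\}$ it has $D\le C\sigma^2\kappa$ and $\bar\rho\le C\sigma^{-2}\kappa$. Consequently,
\[
2\kappa^2\le\inf D\bar\rho\le C\kappa^2 ,
\]
where the infimum is over all distributed algorithms with finite $D$ and $\bar\rho$.
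\end{theorem}
\begin{proof}
In Lemma~\ref{lem:shift} take $\eta^{ab}(k)=h_b(k-1)$, so that $h(k)=W^k\delta_{ij}$. Put $m_k=\delta_{ij}^\top M_k\delta_{ij}$ and $q=\sum_km_k$. By~\eqref{eq:cost} and~\eqref{eq:facts},
\[
\sigma^2\rho_{ij}\le\sum_{k\ge0}\frac{\theta^{-2k}\,m_k}{(1+k/T)\sqrt{k+1}} .
\]
The terms with $k<T$ sum to at most $4\delta_{ij}^\top P\delta_{ij}$. On a block $nT\le k<(n+1)T$ with $n\ge1$, we have $\theta^{-2k}\le4\theta^{-2nT}$, and the $m_k$ sum to at most $\theta^{2nT}q$ by Lemma~\ref{lem:gram}(b). These blocks therefore contribute at most
\[
\sum_{n\ge1}\frac{4q}{(n+1)\sqrt{nT}}\le\frac{Cq}{\sqrt T}.
\]
The same lemma gives $\sum_{k\ge T}m_k\le q/e$, so $q\le2\sum_{k<T}m_k\le2\sqrt{T+1}\,\delta_{ij}^\top P\delta_{ij}$. This proves~\eqref{eq:obs}.

The mean of $\delta_{ij}^\top P\delta_{ij}$ over pairs is $2\tr P/(N-1)$, which is at most $8\kappa$ by Lemma~\ref{lem:gram}(c). Since $1\le\sqrt\tau\le N\kappa$, Lemma~\ref{lem:dist} gives $D\le C\sigma^2\kappa$ for the stated $T$. Lemma~\ref{lem:lower} supplies the lower bound.
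\end{proof}

\begin{remark}[Convergence rate and choice of $T$]
On an undirected graph, $\tau=1/(1-\mu^2)$, where $\mu=1-\Delta\lambda_2(L)$ is the convergence factor of~\eqref{eq:lap}. If $\tau\ge2$, the choice $T=\tau$ gives $\theta=\mu$, so the exponential rate of~\eqref{eq:lap} is retained as well. Agents that know only $N$ and $w$ can use $T=N^2/w$. They still obtain $D\bar\rho\le C_w\kappa^2$, possibly with a slower asymptotic rate.
\end{remark}

\begin{remark}[Differential privacy]
If $\sigma^2\rho$ denotes the right side of~\eqref{eq:cost}, the proof of Lemma~\ref{lem:shift} shows that a transfer of size $t$ is protected in the sense of $|t|\sqrt\rho$-Gaussian differential privacy~\cite{DRS}. Conversely, the proof of Lemma~\ref{lem:test} works for one fixed $t$ until its last step. Hence $\epsilon$-differential privacy against the observer for transfers of size $t$ forces $D\ge2\kappa^2t^2/(e^\epsilon-1)^2$.
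\end{remark}

So far the adversary has not read the messages $y^{ab}$. Now let $\GG$ be undirected, and fix a coalition. Let $\BB$ be the set of senders of tapped links. Call an edge \emph{safe} if at least one of its two directions is untapped. The safe edges, with weights $W_{ab}$, form a graph $\HH$ on $\VV$ with Laplacian $\Lambda_\HH$. Corrupted agents are isolated in $\HH$. For $i,j$ in the same component, let $R_{ij}=\delta_{ij}^\top\Lambda_\HH^\dagger\delta_{ij}$ be their effective resistance. It is at most $N/w$.

The coalition receives a noisy copy of $v^b$, $b\in\BB$, in every round. We therefore need a difference $h(k)$ between the executions that spreads out like $W^k\delta_{ij}$ but avoids $\BB$. The next lemma provides it on each time scale $\ell$, with no assumption on the geometry of the graph.

\begin{lemma}[Spreading a transfer away from tapped senders]\label{lem:smooth}
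Let $\GG$ be undirected and let $i\ne j$ be connected in $\HH$. For $\ell\ge1$ put $G_\ell=\max_a[(\Lambda+I/\ell)^{-1}]_{aa}$. There are vectors $h,f$ such that $h$ vanishes on $\BB$, $\delta_{ij}=h+\Lambda_\HH f$, and
\begin{equation}\label{eq:K}
\ell\|h\|^2+\ell^2h^\top\Lambda h+f^\top\Lambda_\HH f\le\Gamma_\ell ,
\end{equation}
where $\Gamma_\ell=C\big((|\BB|+1)G_\ell+|\BB|/w\big)$.
\end{lemma}
\begin{proof}
Write $G=G_\ell$. Let $K$ be the inverse of the principal submatrix of $\Lambda+I/\ell$ on $\VV\setminus\BB$, padded with zeros. Expanding $((1+1/\ell)I-W)^{-1}$ and $K$ in Neumann series shows that $K$ is entrywise nonnegative and $K_{aa}\le G$. Put $X=\Lambda_\HH+\ell^{-2}K$. We claim that
\begin{equation}\label{eq:dual}
f^\top Xf\le1\quad\Longrightarrow\quad|f_i-f_j|^2\le\Gamma_\ell .
\end{equation}
The claim implies that $\delta_{ij}\perp\ker X$, and that $f=X^\dagger\delta_{ij}$ satisfies $f^\top Xf\le\Gamma_\ell$. With $h=\ell^{-2}Kf$ we then have $\delta_{ij}=h+\Lambda_\HH f$, and the left side of~\eqref{eq:K} equals $f^\top Xf$. So it remains to prove~\eqref{eq:dual}.

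Fix $f$ with $f^\top Xf\le1$. For $a\notin\BB$ let $g=Ke_a$ and $\pi_a=g^\top\one/\ell$. Then $(\Lambda+I/\ell)g=e_a-\nu$, where $\nu\ge0$ is supported on $\BB$. In particular $g^\top\Lambda g\le G$. Both ends of an unsafe edge lie in $\BB$, where $g$ vanishes. Hence every vector $\psi$ satisfies
\begin{equation}\label{eq:green}
\big|\psi_a-g^\top\psi/\ell-\nu^\top\psi\big|=|g^\top\Lambda_\HH\psi|\le(G\,\psi^\top\Lambda_\HH\psi)^{1/2}.
\end{equation}
For $\psi_b=|f_b-f_a|$ this gives $g^\top\psi/\ell\le\sqrt G$. Also $|g^\top f|/\ell\le(K_{aa}\,f^\top Kf)^{1/2}/\ell\le\sqrt G$. Together these give
\begin{equation}\label{eq:pi}
\pi_a|f_a|\le2\sqrt G\qquad\text{for all }a\notin\BB .
\end{equation}

Let $Z=\{f_b:b\in\BB\}\cup[-4\sqrt G,4\sqrt G]$. The complement of $Z$ in $\real$ has at most $|\BB|+2$ components $J$. For each of them, define $\psi^J_a=\dist(f_a,Z)$ if $f_a\in J$, and $\psi^J_a=0$ otherwise. Put $m_J=\max_a\psi^J_a$ and $E_J=(\psi^J)^\top\Lambda_\HH\psi^J$. Since $\sum_J|\psi^J_a-\psi^J_b|\le|f_a-f_b|$, we have $\sum_JE_J\le1$.

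If $m_J>0$, a maximizer $a$ lies outside $\BB$ and has $\pi_a\le1/2$ by~\eqref{eq:pi}. As $\psi^J$ vanishes on $\BB$, \eqref{eq:green} gives $m_J\le m_J/2+\sqrt{GE_J}$. Therefore
\[
\sum\nolimits_Jm_J\le2\sqrt{(|\BB|+2)G}.
\]
Enlarge $Z$ by adding, in each $J$, the points within distance $m_J$ of $Z$. The enlarged set contains every entry of $f$. It consists of at most $|\BB|+1$ closed intervals, of total length at most $8\sqrt G+2\sum_Jm_J$. At most $|\BB|$ gaps of this set lie between $f_i$ and $f_j$, and each is jumped over by an edge of a safe path from $i$ to $j$. By Cauchy--Schwarz over these edges, the gaps have total length at most $\sqrt{|\BB|/w}$. Thus
\[
|f_i-f_j|\le8\sqrt G+4\sqrt{(|\BB|+2)G}+\sqrt{|\BB|/w},
\]
which proves~\eqref{eq:dual}.
\end{proof}

For the converse statements we use the rectangle property from communication complexity; see, e.g.,~\cite{BJKS}.

\begin{lemma}[Conditioning on a cut]\label{lem:cut}
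Split the agents of a distributed algorithm into two groups. Let $Y$ list, in chronological order, all messages between the groups up to some round, and possibly also the states up to that round. Given any initial segment of $Y$, the seeds of the two groups are independent. The conditional law of each group's seeds has a version that depends on $\rr$ only through that group's reference values.
\end{lemma}
\begin{proof}
This holds for the empty segment. Given the earlier entries, the next entry is a function of the seeds and reference values of one group. Conditioning on it changes only that group's factor of the product law, by a rule that does not involve the other group.
\end{proof}

\begin{theorem}[Privacy preservation against coalitions]\label{thm:coal}
Let $\GG$ be connected and undirected, fix a coalition, and let $i\ne j$.
\begin{enumerate}
\item[(a)] If $i$ and $j$ are connected in $\HH$, then algorithm~\eqref{eq:alg} satisfies
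\[
\rho_{ij}\le\frac{C}{\sigma^2}\Big((|\BB|+1)\Big(\kappa_*+\frac{\sqrt T}{N}\Big)+\frac{|\BB|}w+\frac{R_{ij}}{\sqrt T}\Big).
\]
\item[(b)] Otherwise $\rho_{ij}=\infty$ for every distributed algorithm with $D<\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) We join the decompositions of Lemma~\ref{lem:smooth} across dyadic scales, as in the real interpolation method~\cite{BL}. Let $2^s\le T<2^{s+1}$. For $\ell=1,2,4,\dots,2^{s-1}$, let $(h(\ell),f(\ell))$ be given by the lemma. For $k\ge2^s$ put $h(k)=0$ and $f(k)=\Lambda_\HH^\dagger\delta_{ij}$. Then~\eqref{eq:K} also holds at $\ell=2^s$ if we set $\Gamma_{2^s}=R_{ij}$. Interpolate linearly between consecutive powers of two, and put $h(0)=\delta_{ij}$ and $f(0)=0$. For $k\ge1$, $h(k)$ vanishes on $\BB$ and
\[
h(k)-h(k-1)=\Lambda_\HH d(k),\qquad d(k)=f(k-1)-f(k).
\]

We build $\eta^{ab}(k)$ from two parts. The first is $(h_a(k-1)+h_b(k-1))/2$ if $k\ge2$ and $a,b\notin\BB$, and zero otherwise. It is symmetric in $a,b$, so it cancels in~\eqref{eq:h}. For the second, choose one untapped direction of each safe edge, say from $b$ to $a$, and add $d_a(k)-d_b(k)$ to $\eta^{ab}(k)$. Then $\eta$ vanishes on tapped links and~\eqref{eq:h} holds. Checking edge by edge, for $k\ge2$,
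\[
\sum_{a\ne b}W_{ab}\big(\eta^{ab}(k)-h_b(k-1)\big)^2\le2h(k-1)^\top\Lambda h(k-1)+2d(k)^\top\Lambda_\HH d(k).
\]
For $k=1$ the same bound holds with the first term on the right replaced by $2$.

All terms of~\eqref{eq:cost} with $k>2^s$ vanish. In the others, $\phi_k\ge1/4$ and $\gamma_k\le2/(k+1)$. The terms $k=0,1$ contribute at most $C(1+\Gamma_1)$. For $\ell<k\le2\ell$, convexity and~\eqref{eq:K} give $\|h(k)\|^2\le(\Gamma_\ell+\Gamma_{2\ell})/\ell$, and bound the last display by $6(\Gamma_\ell+\Gamma_{2\ell})/\ell^2$. Hence
\begin{equation}\label{eq:dyadic}
\sigma^2\rho_{ij}\le C\Big(1+\sum_{\ell=1,2,4,\dots,2^s}\frac{\Gamma_\ell}{\sqrt\ell}\Big).
\end{equation}
Since $0\preceq W\preceq I$, we have $(W^k)_{aa}\le1/N+(M_{\lfloor k/2\rfloor})_{aa}$. The expansion $(\Lambda+I/\ell)^{-1}=\sum_k(1+1/\ell)^{-k-1}W^k$ then gives
\[
G_\ell\le\frac\ell N+\sum_{k\ge0}\min\Big\{1,\frac\ell{k+1}\Big\}\max_a(M_{\lfloor k/2\rfloor})_{aa}.
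\]
The sum of $\ell^{-1/2}\min\{1,\ell/(k+1)\}$ over powers of two is at most $C/\sqrt{k+1}$. So the sum of $G_\ell/\sqrt\ell$ over powers of two up to $T$ is at most $C(\sqrt T/N+\kappa_*)$. Substituting in~\eqref{eq:dyadic} proves (a).

(b) This is the cut-and-paste argument of~\cite{BJKS}. Split the agents into the component of $i$ in $\HH$ and the rest. The coalition sees the list $Y_n$ of all messages between the groups and all states up to round $n$. Fix $t\ne0$, and consider the inputs $\rr+\alpha te_i-\alpha'te_j$ with $\alpha,\alpha'\in\{0,1\}$. By Lemma~\ref{lem:cut}, the conditional law of each entry of $Y_n$ given the earlier ones depends only on $\alpha$ or only on $\alpha'$. The four laws of $Y_n$ thus have densities of the form $p_\alpha q_{\alpha'}$ with respect to a common measure.

The Hellinger affinity $\int\sqrt{p_0q_0p_1q_1}$ of the inputs $(0,0)$ and $(1,1)$ therefore equals that of $(1,0)$ and $(0,1)$. The latter tends to zero as $n\to\infty$, because the states converge to different averages. So $\PP_\rr$ and $\PP_{\rr+t\delta_{ij}}$ are mutually singular.
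\end{proof}

\begin{remark}[Broadcast communication]
Suppose that one malicious agent hears everything its neighbors transmit, as in~\cite{EK}. Then $\BB$ consists of that agent and its neighbors, and an edge is safe exactly when it has an end outside $\BB$. A neighbor of the malicious agent thus belongs to a protected pair exactly when it has a neighbor outside $\BB$. This is the neighborhood condition of~\cite{EK,MM}.
\end{remark}

A malicious agent sees far less of the trajectory than the observer does, so one might expect privacy against it to be cheaper. Our next result shows that on a ring the order is the same. The reason is that, for a long time, the messages on one edge determine the conditional mean of the states on one side of it.

\begin{theorem}[A limit imposed by one malicious agent]\label{thm:ring}
Let $\GG$ be the undirected ring with $W_{i,i\pm1}=1/4$, and let $N$ be sufficiently large. Consider a distributed algorithm with $D<\infty$. Suppose that, for every agent $a$, the view consisting of its reference value, seed and received messages satisfies $\rho_{ij}\le\rho<\infty$ for all pairs $i,j\ne a$. Then $D\rho\ge c\log^2N$.
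\end{theorem}
\begin{proof}
Indices are taken modulo $N$. Put $n=\lfloor N/8\rfloor$ and $s_k=\lceil\sqrt k\rceil$. For each agent $j$ let $j'=j+\lfloor N/2\rfloor$ and $\delta_j=e_j-e_{j'}$, and define
\[
g_j(k)=\frac1k\sum_{m=1}^{s_k}(e_{j+m}-e_{j+s_k+m})\quad\text{for }1\le k\le n,\qquad g_j(k)=0\quad\text{otherwise}.
\]
We apply Lemma~\ref{lem:test} to the statistics $F_j=\langle g_j,x\rangle$.

First we verify~\eqref{eq:CR}. Let $Y$ be the messages exchanged by $j$ and $j+1$ in the first $n$ rounds. It is a function of the view of agent $j+1$. Information travels one hop per round, so $(Y,F_j)$ depends only on agents $j-n,\dots,j+3n$, which do not include $j'$. Thus $(Y,F_j)$ is unchanged if $j'$ is replaced by a source of constant messages. In the modified system, the arcs $\{j+1,\dots,j'-1\}$ and $\{j'+1,\dots,j\}$ communicate only through $Y$. The statistic $F_j$ is a function of $Y$ and of the seeds and reference values of the first arc. The inputs $\rr$ and $\rr+t\delta_j$ agree on that arc. By Lemma~\ref{lem:cut}, $\E[F_j\mid Y]$ is the same function of $Y$ under both inputs. This function satisfies~\eqref{eq:CR}. It has the same means as $F_j$ and no larger variance, so $F_j$ satisfies~\eqref{eq:CR} as well.

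Next we bound $\beta$. The map $y\mapsto(\langle g_j,y\rangle)_j$ is a sum over $k$ of circular convolutions. By Parseval's identity and Cauchy--Schwarz, we may take
\[
\beta=\sup_{|\omega|\le\pi}\sum_{k=1}^n|\hat g_k(\omega)|^2,\qquad \hat g_k(\omega)=\frac{1-e^{\mathrm is_k\omega}}k\sum_{m=1}^{s_k}e^{\mathrm im\omega}.
\]
We have $|\hat g_k(\omega)|\le\min\{4|\omega|,2\pi/(k|\omega|)\}$. Splitting the sum at $k=\omega^{-2}$ gives $\beta\le16+8\pi^2$.

Finally, let $S_k$ be the random walk on the integers, started at zero, with steps $-1,0,1$ of probabilities $\frac14,\frac12,\frac14$. Up to time $n$ the vector $W^ke_j$ does not wrap around the ring, and $W^ke_{j'}$ does not reach the support of $g_j(k)$. Hence
\[
\langle g_j,\OO\delta_j\rangle=\sum_{k=1}^n\frac{\Pr(0<S_k\le s_k)-\Pr(s_k<S_k\le2s_k)}k .
\]
By the central limit theorem the numerator tends to a positive constant, so the sum is at least $c\log N$. Lemma~\ref{lem:test} now gives $(cN\log N)^2\le\beta N^2D\rho$.
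\end{proof}

Combining the upper and lower bounds identifies the worst-case order.

\begin{theorem}[Worst-case cost of privacy]\label{thm:minimax}
Fix $0<w\le1/4$, and consider graphs whose link weights $W_{ab}$ are at least $w$. Algorithm~\eqref{eq:alg} with $T=N^2/w$ satisfies
\[
D\le C_w\sigma^2\log N,\qquad\rho_{ij}\le C_w\sigma^{-2}\log N
\]
in both of the following settings:
\begin{enumerate}
\item[(a)] against the observer, for all pairs, on every strongly connected and weight-balanced digraph;
\item[(b)] against any one malicious agent, for all pairs of other agents, on every $2$-connected undirected graph.
\end{enumerate}
In each setting, on the ring of Theorem~\ref{thm:ring} with $N$ sufficiently large, every distributed algorithm with finite distortion and finite worst-case loss $\rho$ has $D\rho\ge c\log^2N$.
\end{theorem}
\begin{proof}
The bound on $D$ and the bound on $\rho_{ij}$ in (a) follow from Lemma~\ref{lem:dist}, \eqref{eq:obs} and Lemma~\ref{lem:gram}(d). In (b), give the malicious agent the trajectory as well, which can only increase the loss. The other agents are connected in $\HH$, and $|\BB|\le1+1/(2w)$ and $R_{ij}\le N/w$. Theorem~\ref{thm:coal}(a) gives the bound.

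The lower bound in (b) is Theorem~\ref{thm:ring}. For (a), the eigenvalues of $W$ on the ring are $\cos^2(\pi l/N)$, so $\kappa=\frac1N\sum_{l=1}^{N-1}(1-\cos^4(\pi l/N))^{-1/2}=\Theta(\log N)$. Now apply Lemma~\ref{lem:lower}.
\end{proof}

\section{Demonstration Examples}\label{sec:ex}
To put the bounds in context, consider the $d$-dimensional torus with $d$ fixed, $N=n^d$ agents, $n\ge3$, and link weights $1/(4d)$. The ring is the case $d=1$. The eigenvalues $\mu_m$ of $W$ are indexed by integer vectors $m\in(-n/2,n/2]^d$, and $1-\mu_m^2$ is of order $\|m\|^2/n^2$. Hence $\kappa$ is of order $n^{1-d}\sum_{m\ne0}\|m\|^{-1}$, which is bounded for $d\ge2$.

On any vertex-transitive weighted graph, $\kappa_*=\tr P/N\le2\kappa$. So, against the observer, the product $C\kappa^2$ of Theorem~\ref{thm:main} holds there for every pair and not only on average. On a torus with $d\ge2$ and $T=N^2/w$, Lemma~\ref{lem:dist} and Theorem~\ref{thm:coal} give $D\rho_{ij}\le C_d(|\BB|+1)$ against any coalition, for all pairs connected in $\HH$.

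For comparison, take the pairwise Gaussian masks of~\cite{GGCV,SBR}, with no residual noise and with a free preliminary round. They start~\eqref{eq:lap} from $\rr$ plus a Gaussian vector of covariance $\sigma^2L_0$, where $L_0$ is the unweighted Laplacian. Here $L_0=4d(I-W)$, so $D=\sigma^2\tr(QL_0)/N$ lies between $2d\sigma^2$ and $4d\sigma^2$. The observer's mean loss is $\bar\rho=2\sigma^{-2}\tr L_0^\dagger/(N-1)$, which is of order $\sigma^{-2}n^{2-d}\sum_{m\ne0}\|m\|^{-2}$. The resulting orders of $D\bar\rho$ are as follows.
\begin{center}
\begin{tabular}{lccc}
\hline
 & ring & $d=2$ & $d\ge3$\\
\hline
Pairwise Gaussian masks & $N$ & $\log N$ & $1$\\
Algorithm~\eqref{eq:alg} & $\log^2N$ & $1$ & $1$\\
Lower bound for all mechanisms & $\log^2N$ & $1$ & $1$\\
\hline
\end{tabular}
\end{center}
On the ring the masks do no better against a malicious agent, because the states of two adjacent agents running~\eqref{eq:lap} determine the whole trajectory.

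Lastly, consider the algorithm studied in~\cite{EK}, with a stepsize for which it converges:
\[
v(k+1)=v(k)+\Delta Lx(k),\qquad x(k+1)=x(k)+\Delta\big(\rr-x(k)-Lx(k)-v(k)\big),\qquad v(0)=0 .
\]
Since $x(k)\to\rr^{\rm avg}\one$, we have $v(k)=\Delta L\sum_{m<k}x(m)\to\Pi\rr$. On an undirected graph, a malicious agent $a$ with a neighbor $b$ can therefore compute
\[
\Delta\sum_{k\ge0}\big(x^a(k)-x^b(k)\big)=(e_a-e_b)^\top L^\dagger\rr ,
\]
whatever the initial states are. On a ring, a current injected between any two agents passes through every edge. Every transfer thus changes this number, and $\rho_{ij}=\infty$ for all pairs. This is consistent with~\cite{EK}, whose indistinguishable executions on a ring change three reference values in a fixed ratio. Definition~\ref{def:rho} demands more, since it allows the adversary to know all but two reference values.

\section{Conclusion}
We studied how much of the Laplacian transient a private average consensus algorithm has to give up. Against an observer of the agreement states, the least distortion at mean loss $\bar\rho$ is of order $\kappa^2/\bar\rho$ on every strongly connected and weight-balanced digraph. Independent local noise achieves it within a constant factor of a trusted third party. Against one malicious agent, on $2$-connected undirected graphs with weights bounded below, the worst-case product of distortion and loss is $\Theta(\log^2N)$. The algorithm sends two numbers per link per round. We have not determined the optimal worst-pair loss for each individual graph, and our guarantees against agents inside the network are limited to undirected graphs.

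\end{document}
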